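\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{All Pure Equilibria of the Neutral versus Non-Neutral ISP Game with Log-Concave Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential game of Lotfi, Sarkar and Kesidis, in which a neutral and a non-neutral Internet Service Provider (ISP) compete for End-Users (EUs), and a Content Provider (CP) selects her quality on each ISP. For uniformly distributed EUs, they listed five candidates for a pure Sub-game Perfect Nash Equilibrium (SPNE), and their simulations suggested uniqueness. We determine all pure SPNEs, with necessary and sufficient conditions, for every log-concave density of EUs and all parameter values. With uniform EUs, two of the five candidates never occur, and the list misses a segment of equilibria in which the non-neutral ISP sells access below cost. Thus both the list and uniqueness fail on an open set of parameters. We also prove that an SPNE always exists if access fees may be randomized. Finally, the neutral ISP earns strictly less than in a fully neutral market in every pure SPNE. The same holds in every mixed SPNE with bounded fees if her share of the fully neutral market is at most $1/\sqrt2$, as it always is with uniform EUs.
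\end{abstract}

\section{Introduction}

\subsection{Motivation}
When net-neutrality rules are relaxed, an ISP that sells premium delivery may compete with one that does not. A large CP can then move subscribers between them by withholding her content from the neutral ISP. A regulator who wants to predict the outcome needs to know which equilibria exist, and which conclusions hold in all of them.

Lotfi, Sarkar and Kesidis \cite{LSK,LSK2} modeled this market with uniformly distributed EUs. Their main result states that a pure SPNE must be one of five candidates, labeled (a)--(e). They obtain existence and uniqueness when the inertia of the EUs is very low or very high. In between, the candidates are tested numerically, and for some parameters none survives. We settle the intermediate range and remove the uniformity assumption.

\subsection{Model and Formulation}
We keep the players, actions, payoffs and timing of \cite{LSK}. As there, the neutral ISP does not price below cost, and ties are resolved by fixed rules. The EUs may have any log-concave density on the unit interval. One of the tie-breaking rules of \cite{LSK} can also be read as removing an action of the CP. Our theorems concern the game with all actions present, and we determine the pure SPNEs under the other reading in Section~\ref{s:general}.

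\subsection{Analytical Results}
Our main result, Theorem~\ref{t:pure}, gives the set of pure SPNEs exactly. It contains only extensions of candidates (a), (b) and (c), and a new family (d$^*$). The family is a segment of fee pairs along which the CP is indifferent between serving and abandoning the neutral ISP. When the segment is empty, there is at most one pure SPNE. When it is not, only (b) can accompany it. The uniqueness results for extreme inertias follow as a corollary.

Theorem~\ref{t:mixed} shows that an SPNE in randomized fees exists for all parameters. The model therefore has an equilibrium also in the region where \cite{LSK} found none.

Theorem~\ref{t:loss} proves the numerical observation of \cite{LSK} that non-neutrality harms the neutral ISP. It covers all pure SPNEs. It also covers all mixed SPNEs with bounded fees, provided that this ISP serves at most a fraction $1/\sqrt2$ of the fully neutral market.

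\subsection{Numerical Results}
We give an exact example with uniform EUs in which (b) coexists with a continuum of SPNEs that are not among the five candidates. The example holds under both readings of the tie-breaking rule, and it survives small changes of the parameters.

\subsection{Related Works}
The closest works are \cite{LSK,LSK2}. The model, the uniform versions of (a), (b) and (c), and the observation that the side-payment extracts the CP's entire gain from premium quality are due to them. We know of no later work that completes their classification. Competition between neutral and non-neutral ISPs is studied in a different model in \cite{MM}, and \cite{BKV} compares the two regulatory regimes in a Hotelling duopoly.

Our tools come from two lines of work. The first uses log-concavity to make profits single-peaked in prices \cite{CN,BB}. Here log-concavity also gives the CP's decision a single threshold, at which profits jump. The second concerns discontinuous games. Jumps can destroy pure price equilibria \cite{AGT}, while mixed equilibria exist if the resolution of ties may be chosen freely \cite{SZ}. We pass from such a resolution to the prescribed one, following an idea used for auctions in \cite{JS}; see also \cite{CP}. Our comparison at the largest fee in the support is in the spirit of \cite{MR}.

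\subsection{Organization of the Paper}
Section~\ref{s:model} describes the game, and Section~\ref{s:spne} solves it. Section~\ref{s:bench} compares its equilibria with the neutral benchmark. Section~\ref{s:num} contains the examples, and Section~\ref{s:general} treats the alternative reading and lists open questions. The proofs are in the appendices.

\section{Model and Formulation}\label{s:model}

\subsection{Internet Service Providers (ISPs)}
The neutral ISP, N, charges an access fee $p_N\ge c$, where $c$ is the cost per EU. The non-neutral ISP, NoN, charges $p_{NoN}\in\mathbb R$ and sets a marginal side-payment $\tilde p\in\mathbb R$ for premium quality. With market shares $n_N$ and $n_{NoN}$, their payoffs are
\[
(p_N-c)n_N\qquad\text{and}\qquad (p_{NoN}-c)n_{NoN}+z\tilde p\,q_{NoN}.
\]
Here $z=1$ if the CP buys premium quality, and $z=0$ otherwise.

\subsection{The Content Provider (CP)}
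The free and premium qualities satisfy $0<\tilde q_f<\tilde q_p$. The CP selects $q_N\in\{0,\tilde q_f\}$ and $q_{NoN}\in\{0,\tilde q_f,\tilde q_p\}$, and earns
\[
\kappa_{ad}(n_Nq_N+n_{NoN}q_{NoN})-z\tilde p\,q_{NoN}.
\]

\subsection{End-Users (EUs)}
Every EU joins one ISP. An EU at $\xi\in[0,1]$ compares $v^*+\kappa_uq_N-t_N\xi-p_N$ with $v^*+\kappa_uq_{NoN}-t_{NoN}(1-\xi)-p_{NoN}$. The sensitivities $\kappa_u,\kappa_{ad}$ and the inertias $t_N,t_{NoN}$ are positive.

Throughout, the locations have a density $f$ that is continuous on $[0,1]$, and positive and log-concave on $(0,1)$. We write $F$ for the distribution function, defined on all of $\mathbb R$, and $\bar F=1-F$. The model of \cite{LSK} has $f\equiv1$.

\subsection{Formulation}
Information is complete, and there are four stages:
\begin{enumerate}
\item The ISPs choose $p_N$ and $p_{NoN}$ simultaneously.
\item NoN chooses $\tilde p$.
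\item The CP chooses $(q_N,q_{NoN})$.
\item The EUs choose their ISPs.
\end{enumerate}

\begin{assumption}\label{a:tie}
An indifferent CP prefers $z=1$ to $z=0$ and, subject to this, offers her content on both ISPs. An indifferent NoN induces $z=0$.
\end{assumption}

Among tied options, these rules select the same shares and payoffs as those of \cite{LSK}, apart from one tie that does not affect the equilibria (Remark~\ref{r:tie} in Appendix~\ref{ap:mixed}). Backward induction then determines the payoffs as functions of the two fees.

\begin{definition}
A \emph{pure SPNE} is a Nash equilibrium of the resulting game in fees. A \emph{mixed SPNE} is a pair of fee distributions with bounded supports, each a best reply to the other. Deviations to all admissible fees are allowed, and realized fees are observed before Stage~2.
\end{definition}

We measure money in units of $T=t_N+t_{NoN}$, and put
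\begin{gather*}
x=\frac{p_N-c}{T}\ge0,\qquad y=\frac{p_{NoN}-c}{T},\qquad \sigma=\frac{t_{NoN}}T,\qquad \rho=\frac{\tilde q_f}{\tilde q_p},\\
u_j=\frac{\kappa_u\tilde q_j}{T},\qquad a_j=\frac{\kappa_{ad}\tilde q_j}{T}\qquad(j\in\{f,p\}),\\
u=u_p-u_f,\qquad a=a_p-a_f,\qquad K=u_p+a_p,\qquad k=u+a.
\end{gather*}
We call $x$ and $y$ the \emph{margins}, and denote the normalized payoffs by $\pi_N$ and $\pi_{NoN}$.

\section{The Sub-Game Perfect Nash Equilibrium}\label{s:spne}

We solve the stages in reverse order. On $(0,1)$, define
\[
\varphi=F/f,\qquad \psi=\bar F/f,\qquad \Gamma(\xi)=\xi+\varphi(\xi)-\psi(\xi).
\]
We use the convention $1/0=\infty$.

\begin{lemma}\label{l:lc}
\begin{enumerate}
\item The function $\varphi$ is strictly increasing, $\psi$ is strictly decreasing, and $\varphi(0+)=\psi(1-)=0$. Hence $\Gamma$ increases continuously and strictly from $-1/f(0)$ to $1+1/f(1)$.
\item For each $r\in\mathbb R$, the functions $(r-\xi)F(\xi)$ and $(r+\xi)\bar F(\xi)$ of $\xi\ge0$ are nondecreasing up to a peak in $[0,1]$ and nonincreasing after it. The peaks solve $\xi+\varphi(\xi)=r$ and $\psi(\xi)-\xi=r$, respectively, if these equations have solutions. Otherwise they are endpoints of $[0,1]$.
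\item There is a unique $h\in(0,1)$ with $F(h)=(1-\rho)F(h+u_f)$. The difference $F(d)-(1-\rho)F(d+u_f)$ is negative for $-u_f<d<h$ and positive for $d>h$.
\end{enumerate}
\end{lemma}

We write $\xi^*=h+u_f$.

\subsection{Stage 4: EUs choose an ISP}
Let
\[
d=\sigma-u_p+y-x.
\]
Three quality pairs will matter. In the \emph{exclusive} regime E, the qualities are $(0,\tilde q_p)$ and the indifferent EU is at $d$. In the \emph{shared} regime S, they are $(\tilde q_f,\tilde q_p)$ and she is at $d+u_f$. In the \emph{free} regime 0, they are $(\tilde q_f,\tilde q_f)$ and she is at $d+u_p$. In each case, N's share is the value of $F$ at that location.

\subsection{Stage 3: The CP chooses the qualities}
Without premium quality the CP earns at most $a_f$, and regime 0 attains this. The two premium options carry the same side-payment. Their advertising revenues are $a_p-a_pF(d)$ in E and $a_p-aF(d+u_f)$ in S.

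Since $a=(1-\rho)a_p$, Lemma~\ref{l:lc} shows that her premium option is E for $d<h$ and S for $d\ge h$. (For $d\le-u_f$, both put all EUs on NoN, and we count the outcome as E.) She buys it if and only if $\tilde p\tilde q_p/T\le R(d)$, where
\[
R(d)=\begin{cases}a-a_pF(d),&d<h,\\ a\bar F(d+u_f),&d\ge h.\end{cases}
\]
The function $R$ is continuous, nonincreasing and nonnegative, and it is positive for $d<h$.

\subsection{Stage 2: ISP NoN chooses the side-payment}
NoN either charges exactly $R(d)$ or charges more and induces regime 0. The CP earns $a_f$ in either case. The payoff vectors $(\pi_N,\pi_{NoN})$ of the three regimes are
\begin{align*}
\pi^E&=\big(xF(d),\ (y+a_p)\bar F(d)-a_f\big),\\
\pi^S&=\big(xF(d+u_f),\ (y+a)\bar F(d+u_f)\big),\\
\pi^0&=\big(xF(d+u_p),\ y\bar F(d+u_p)\big).
\end{align*}
Let $P$ equal $\pi^E_{NoN}$ for $d<h$ and $\pi^S_{NoN}$ for $d\ge h$, so that $\pi_{NoN}=\max\{P,\pi^0_{NoN}\}$. If $d\ge h$ and $d+u_f\ge1$, then $\pi^S=\pi^0$, and we count the outcome as S. Put
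\[
y_e=-\frac{a\bar F(\xi^*)}{F(h+u_p)-F(h)}\le0 .
\]

\begin{lemma}\label{l:red}
\begin{enumerate}
\item There is a nondecreasing function $e:(-a,\infty)\to(0,h]$ such that, for $y>-a$, the regime is E if $d<e(y)$, is 0 if $e(y)\le d<h$, and is S if $d\ge h$. Moreover, $e(y)=h$ if and only if $y\ge y_e$.
\item At $d=h$,
\begin{equation}\label{e:jump}
\pi^S_N-\pi^E_N=x\big(F(\xi^*)-F(h)\big),\qquad
\pi^E_{NoN}-\pi^S_{NoN}=y\big(F(\xi^*)-F(h)\big).
\end{equation}
\item We always have $\pi_{NoN}\le\max\{y+a,0\}$. If $\pi_{NoN}>0$, then $\pi_{NoN}=P$ and premium quality is sold. Some margin gives NoN at least $\gamma:=\max_{y\ge0}y\bar F(\sigma+y)>0$ against every $x\ge0$.
\end{enumerate}
\end{lemma}

Equation \eqref{e:jump} explains the structure of Stage~1. If both margins are positive, each ISP wants to undercut the other across the threshold $d=h$, and a pure SPNE may fail to exist. If $y<0$, both ISPs prefer the shared side, and the threshold can itself support equilibria.

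\subsection{Stage 1: The ISPs choose the access fees}
For a closed interval $I\subset[0,\infty)$, let
\[
M(r;I)=\max_{\xi\in I}\,(r-\xi)F(\xi),\qquad W(r;I)=\max_{\xi\in I}\,(r+\xi)\bar F(\xi).
\]
Each maximum is attained at the point of $I$ nearest to the peak in Lemma~\ref{l:lc}. Against $x$, the suprema of $P$ over $d<h$ and over $d\ge h$ are
\[
V_E(x)=W(x-\sigma+K;[0,h])-a_f,\qquad V_S(x)=W(x-\sigma+k;[\xi^*,\infty)).
\]
Both are continuous. The first grows at rate at least $\bar F(h)$, and the second at rate at most $\bar F(\xi^*)<\bar F(h)$. Hence $V_E-V_S$ is strictly increasing and has a unique zero $x^*\in\mathbb R$.

N's deviations into regimes S and 0 are measured by
\[
L_S(y)=M(\sigma+y-u;[\xi^*,\infty)),\qquad L_0(y)=M(\sigma+y;[e(y)+u_p,h+u_p]).
\]
The second formula applies for $-a<y<y_e$, and we set $L_0(y)=0$ otherwise.

\begin{definition}
For $r\le1$, let $\Xi(r)$ be the solution of $\Gamma(\xi)=r$ if $r>-1/f(0)$, and let $\Xi(r)=0$ otherwise. Put $\xi_b=\Xi(\sigma-K)$ and $\xi_c=\Xi(\sigma-k)$. When these are positive, put
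\[
(x_b,y_b)=\big(\varphi(\xi_b),\,\psi(\xi_b)-a_p\big),\qquad (x_c,y_c)=\big(\varphi(\xi_c),\,\psi(\xi_c)-a\big).
\]
When $\xi^*<1$, put $s=\sigma-u-\xi^*$ and
\begin{gather*}
x_1=\max_{0\le t\le h}\frac{(h-t)F(t)}{F(\xi^*)-F(t)}>0,\\
x_-=\max\{x_1,\ s+\psi(\xi^*)-a,\ s+y_e\},\qquad x_+=\min\{\varphi(\xi^*),\ x^*\}.
\end{gather*}
\end{definition}

\begin{theorem}\label{t:pure}
The pure SPNEs $(x,y)$ are exactly the following.
\begin{itemize}
\item[(a)] The pair $(0,u_p-\sigma)$, if $\xi_b=0$ and $x^*\le0$.
\item[(b)] The pair $(x_b,y_b)$, if $0<\xi_b<h$, $x_b\ge x^*$ and $x_bF(\xi_b)\ge\max\{L_S(y_b),L_0(y_b)\}$.
\item[(c)] The pair $(x_c,y_c)$, if $\xi_c>\xi^*$, $x_c\le x^*$ and $x_cF(\xi_c)\ge L_0(y_c)$.
\item[(d$^*$)] All pairs $(x,x-s)$ with $x_-\le x\le x_+$, if $\xi^*<1$.
\end{itemize}
In each of them the CP buys premium quality at a positive side-payment, and in (d$^*$) we have $y\le0$. If the conditions of (a) or of (c) hold, that SPNE is the only pure one. In particular, there is at most one pure SPNE whenever (d$^*$) is empty.
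\end{theorem}

\subsection{The overall SPNE outcomes}
In (a), the content is exclusive to NoN, and N has no subscribers. This cannot happen if $f(0)=0$. In (b), the content is exclusive and N keeps the share $F(\xi_b)$. In (c), it is available on both ISPs and N has the share $F(\xi_c)$.

In (d$^*$), N has the share $F(\xi^*)$. She does not raise her fee because the CP would abandon her. NoN does not lower hers because the EUs gained through exclusivity would pay no more than their cost.

\begin{corollary}\label{c:ext}
Fix $f$, the qualities and the sensitivities.
\begin{enumerate}
\item If $f(0)>0$, and $T$ is so small that $u_f\ge1$ and $K\ge1+1/f(0)$, then (a) is the unique pure SPNE.
\item There is a $T_0$, independent of $\sigma$, such that (c) is the unique pure SPNE for all $T\ge T_0$.
\end{enumerate}
\end{corollary}

In the setting of \cite{LSK}, the conditions become elementary.

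\begin{corollary}\label{c:unif}
Let $f\equiv1$. Then $\xi_b=\max\{0,(1+\sigma-K)/3\}$ and $\xi_c=\max\{0,(1+\sigma-k)/3\}$.

If $u_p\ge1$, a pure SPNE exists if and only if $\xi_b\le1-\sqrt\rho$. It is then unique, and of type (a) or (b).

If $u_p<1$, then $h=u$, $\xi^*=u_p$ and $V_S(x)=\max_{0\le n\le1-u_p}n(1-\sigma+k+x-n)$. In this case:
\begin{itemize}
\item Type (a) occurs if and only if $K\ge1+\sigma$ and $u_p+a-\sigma\ge V_S(0)$.
\item Type (b) occurs if and only if $0<\xi_b\le(1-\sqrt\rho)u_p$, $(1-\xi_b)^2-a_f\ge V_S(\xi_b)$ and $\xi_b^2\ge L_0(y_b)$. The last condition is automatic if $u_p\le1/2$.
\item Type (c) occurs if and only if $\xi_c>u_p$ and $\min_{0\le t\le u}\{(\xi_c-t)^2+\rho Kt\}\ge u_f$.
\item In (d$^*$), $x_1=(1-\sqrt\rho)^2u_p$, and every SPNE has $p_{NoN}<c$.
\end{itemize}
Candidates (d) and (e) of \cite{LSK} are never SPNEs.
\end{corollary}

\subsection{Does an SPNE always exist?}
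The list in Theorem~\ref{t:pure} can be empty (Section~\ref{s:none}). Randomization in Stage~1 alone restores existence.

\begin{theorem}\label{t:mixed}
For every density and all parameters as in Section~\ref{s:model}, a mixed SPNE exists under Assumption~\ref{a:tie}.
\end{theorem}

\section{Benchmark: Both ISPs are Neutral}\label{s:bench}
If premium quality is unavailable, the payoffs are $\pi^0$. NoN can secure $\gamma$, so $y>0$ in any pure equilibrium, and then N can also earn a positive amount. Both ISPs are therefore active. The first order conditions and Lemma~\ref{l:lc} give the unique pure equilibrium
\[
\xi_B=\Xi(\sigma),\qquad x_B=\varphi(\xi_B),\qquad y_B=\psi(\xi_B).
\]
N has the share $F(\xi_B)$ and earns $\pi_N^B=x_BF(\xi_B)$.

\begin{theorem}\label{t:loss}
\begin{enumerate}
\item In every pure SPNE, N earns strictly less than $\pi_N^B$. In an SPNE of type (c), NoN earns strictly more than in the benchmark.
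\item If $F(\xi_B)\le1/\sqrt2$, then N's expected payoff is strictly less than $\pi^B_N$ in every mixed SPNE.
\end{enumerate}
\end{theorem}

For uniform EUs, $F(\xi_B)=(1+\sigma)/3<2/3$. Part~2 therefore covers all parameters of the model of \cite{LSK}.

\section{Numerical Results}\label{s:num}

\subsection{A continuum of SPNEs outside the five candidates}\label{s:ex}
Let $f\equiv1$ and
\[
t_N=22,\quad t_{NoN}=78,\quad \tilde q_p=1,\quad \tilde q_f=\tfrac19,\quad \kappa_u=27,\quad \kappa_{ad}=100 .
\]
Then $\sigma=0.78$, $u_p=0.27$, $u=0.24$, $a_p=1$, $a=8/9$, $K=1.27$ and $s=0.27$. At $x=0.15$, the maxima defining $V_E$ and $V_S$ are attained at $0.18$ and $0.27$, and
\[
V_E(0.15)=0.82^2-\tfrac19=0.73\,\big(\tfrac89-0.12\big)=V_S(0.15).
\]
Hence $x_+=x^*=0.15$. Also $x_1=0.12$, $s+\psi(\xi^*)-a=1/9$ and $s+y_e<0$, so $x_-=0.12$. By Theorem~\ref{t:pure}, every pair
\begin{equation}\label{e:ex}
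p_N\in[c+12,\ c+15],\qquad p_{NoN}=p_N-27
\end{equation}
is an SPNE. The five candidates of \cite{LSK} have $p_N-c$ equal to $0$, $17$, about $21.7$, $27$ and about $59.3$. None of them lies in \eqref{e:ex}.

Moreover, $x^*<\xi_b=0.17<0.18=(1-\sqrt\rho)u_p$ and $u_p<1/2$. Thus (b), with fees $(c+17,c-17)$, is also an SPNE. The parameters do not even determine whether N's subscribers receive the content. All these inequalities are strict, and the thresholds are continuous in the parameters, so the same conclusions hold on an open set.

\begin{remark}
The segment is lost in Part C-2 of the proof of \cite[Theorem~6]{LSK}. That proof correctly derives $p_{NoN}\le c$ at the threshold. It then infers $p_{NoN}=c$ because payoffs increase with the fees when their difference is held fixed. Holding the difference fixed requires both ISPs to move, so this is not a unilateral deviation.
\end{remark}

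\subsection{A market with only randomized fees}\label{s:none}
The non-existence example of \cite{LSK} has $f\equiv1$, $\sigma=0.4$, $\rho=2/3$, $u_p=0.3$ and $a_p=0.15$. Types (a) and (b) fail because $\xi_b=19/60>h=0.1$. Type (c) fails at $t=0.1$, because $(5/12-0.1)^2+0.03<0.2$. Type (d$^*$) would need $a\ge y+a\ge0.7$, whereas $a=0.05$. By Theorems~\ref{t:mixed} and~\ref{t:loss}, this market has a mixed SPNE, and N is worse off than in the benchmark in every such SPNE.

\section{Generalization and Future Research}\label{s:general}
Assumption~1 of \cite{LSK} sets the quality on an ISP without subscribers to zero. If $\tilde p<0$, this is more than a tie-breaking rule, since the CP may strictly prefer to collect the payment while sending all EUs to N. It can instead be read as defining a \emph{restricted game}, in which the CP cannot choose a premium option that leaves NoN without subscribers. Let
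\begin{equation}\label{e:Delta}
\Delta(d,y)=\pi^E_{NoN}-\pi^0_{NoN}=a-a_pF(d)+y\big(F(d+u_p)-F(d)\big).
\end{equation}

\begin{proposition}\label{p:res}
The pure SPNEs of the restricted game are as follows.
\begin{enumerate}
\item If $\xi^*<1$, they are the pairs in Theorem~\ref{t:pure} that satisfy $\pi_{NoN}\ge W(x-\sigma+K;[1-u_f,1])-a_f$.
\item If $\xi^*\ge1$ and $\xi_b=0$, the only one is $(0,u_p-\sigma)$.
\item If $\xi^*\ge1$ and $\xi_b>0$, the only candidate is $(x_b,y_b)$. It is an SPNE if and only if $x_bF(\xi_b)\ge M(\sigma+y_b;[\hat e+u_p,\infty))$, where $\hat e$ is the unique zero of $\Delta(\cdot,y_b)$.
\end{enumerate}
\end{proposition}

In all SPNEs of Section~\ref{s:ex}, NoN earns more than $0.5$, while the bound in part~1 is below $0.05$. The example therefore holds in the restricted game too.

Several questions remain open. We have not described the mixed SPNEs explicitly or determined when they are unique. We do not know whether the bound on N's share in Theorem~\ref{t:loss}-2 can be dropped. Markets with several CPs are also left for future work.

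\appendices

\section{Proofs of Lemmas~\ref{l:lc} and~\ref{l:red}}

\begin{proof}[Proof of Lemma~\ref{l:lc}]
Write $\varphi(\xi)=\int_0^\xi f(\xi-t)/f(\xi)\,dt$. By log-concavity, the integrand is nondecreasing in $\xi$. The range of integration also grows, so $\varphi$ is strictly increasing. For $\xi<1/2$, the integrand is at most $f(1/2-t)/f(1/2)$, which gives $\varphi(0+)=0$. Reflecting the interval gives the claims about $\psi$.

On $(0,1)$, the derivatives of the functions in part~2 are $f(\xi)(r-\xi-\varphi(\xi))$ and $f(\xi)(\psi(\xi)-\xi-r)$. Each changes sign at most once, from positive to negative. On $[1,\infty)$, the first function decreases and the second is zero.

For part~3, the ratio $F(d)/F(d+u_f)$ is continuous on $[0,1]$ and runs from $0$ to $1$. Its logarithmic derivative is $1/\varphi(d)-1/\varphi(d+u_f)>0$ if $d+u_f<1$, and $1/\varphi(d)>0$ if $d+u_f>1$. The ratio equals $0$ on $(-u_f,0]$ and $1$ on $[1,\infty)$.
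\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:red}]
Let $y>-a$. If $d+u_f<1$, then $\pi^S_{NoN}>\max\{\pi^0_{NoN},0\}$. So the regime is S for $d\ge h$.

For $d<h$, the regime is E exactly when the quantity $\Delta$ in \eqref{e:Delta} is positive. If $y\ge0$, then $\Delta\ge R(d)>0$. If $-a<y<0$, then
\[
\Delta=a-(a_p+y)F(d)+yF(d+u_p).
\]
This is at least $a+y>0$ for $d\le0$, and is strictly decreasing in $d$ on $[0,1]$. Let $e(y)$ be its zero in $(0,h)$ if there is one, and $h$ otherwise. Since $\Delta$ is nondecreasing in $y$, so is $e$.

By the definition of $h$, we have $a-a_pF(h)=a\bar F(\xi^*)$. Hence $\Delta(h,y)\ge0$ if and only if $y\ge y_e$, which completes part~1. The same identity gives part~2.

The bound in part~3 follows from the three payoff formulas, since $\pi^E_{NoN}=(y+a)\bar F(d)-a_fF(d)$. If $\pi_{NoN}>0$, then $y>-a$. By part~1, regime 0 would then require $y<0$, and would give NoN at most zero. Finally, $\pi_{NoN}\ge\pi^0_{NoN}\ge y\bar F(\sigma+y)$ for $x,y\ge0$.
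\end{proof}

\section{Proof of Theorem~\ref{t:pure}}\label{ap:pure}
By Lemma~\ref{l:red}-3, the supremum of NoN's payoff against $x\ge0$ is $V(x)=\max\{V_E(x),V_S(x)\}\ge\gamma$. A margin is a best reply if and only if $P=V(x)$ there. At a best reply, $y>-a$, premium quality is sold, and NoN has subscribers. In particular, $R(d)>0$.

\textbf{Necessity.} Let $(x,y)$ be a pure SPNE. If $d>0$, then $x>0$, since from $x=0$ a small increase would give N a positive payoff.

\textbf{Case 1: $d\le0$.} If $d<0$, NoN can raise $y$ without losing EUs. So $d=0$. If $x>0$, N gains by a small reduction. So $(x,y)=(0,u_p-\sigma)$.

For small $d>0$, the derivative of $P$ has the sign of $\psi(d)-d+\sigma-K$. Optimality therefore requires $\sigma-K\le-1/f(0)$, that is, $\xi_b=0$. It also requires $V_E(0)\ge V_S(0)$, that is, $x^*\le0$. This is (a).

\textbf{Case 2: $0<d<h$.} Since $P>0$ near $(x,y)$, the regime is E in a neighborhood. The first order conditions are $x=\varphi(d)$ and $y+a_p=\psi(d)$. Substituting them into the definition of $d$ gives $\Gamma(d)=\sigma-K$, so $d=\xi_b$.

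Optimality for NoN gives $x\ge x^*$. N's deviations to regimes S and 0 give the remaining inequality of (b). The maxima $L_S$ and $L_0$ may include negative margins, but these yield at most zero and do not affect the inequality.

\textbf{Case 3: $d>h$.} Here $\xi=d+u_f\in(\xi^*,1)$. The first order conditions $x=\varphi(\xi)$ and $y+a=\psi(\xi)$ give $\xi=\xi_c$. Optimality for NoN gives $x\le x^*$, and N's deviations to regime 0 give the last condition of (c).

\textbf{Case 4: $d=h$.} Then $y=x-s$, and $\xi^*<1$ because NoN has subscribers. We consider five kinds of deviation.
\begin{itemize}
\item Lowering $x$ keeps regime S. Hence $x\le\varphi(\xi^*)$.
\item Raising $y$ keeps regime S. Hence $y+a\ge\psi(\xi^*)$.
\item NoN must not gain by moving to $d<h$. Hence $x\le x^*$.
\item If $e(y)<h$, an arbitrarily small increase of $x$ raises N's share to nearly $F(h+u_p)>F(\xi^*)$. Hence $e(y)=h$, that is, $y\ge y_e$.
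\item Raising $x$ until $d=t\in[0,h)$ therefore gives N the payoff $(x+h-t)F(t)$. This is at most $xF(\xi^*)$ for all such $t$ if and only if $x\ge x_1$.
\end{itemize}
Together, these conditions say that $x_-\le x\le x_+$.

\textbf{Sufficiency.} In (a) and (b), Lemma~\ref{l:lc}-2 gives $P=V_E(x)$, and $x\ge x^*$. In (c) and (d$^*$), it gives $P=V_S(x)$, and $x\le x^*$. For (d$^*$), this uses $y+a\ge\psi(\xi^*)$, which places the peak at or below $\xi^*$. So NoN plays a best reply in every case. In particular, $y>-a$ and the regime is the one intended.

We now check N's deviations.
\begin{itemize}
\item In (a), every $x\ge0$ gives $d\le0$ and a zero payoff.
\item In (b), $x_b$ maximizes $\pi^E_N$ by Lemma~\ref{l:lc}-2. The stated inequality covers the other two regimes.
\item In (c), $x_c$ maximizes $\pi^S_N$ over all margins, and $\pi^E_N\le\pi^S_N$ everywhere. The stated inequality covers regime 0.
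\item In (d$^*$), $x\le\varphi(\xi^*)$ excludes gains from lower margins, by Lemma~\ref{l:lc}-2. The conditions $y\ge y_e$ and $x\ge x_1$ exclude gains from higher ones.
\end{itemize}
In (d$^*$), equation \eqref{e:jump} gives $V_E(x)\ge V_S(x)+y(F(\xi^*)-F(h))$. Since $x\le x^*$, it follows that $y\le0$.

\textbf{Coexistence.} Type (a) excludes (b) because $\xi_b=0$. It excludes (c) and (d$^*$) because they require $x^*>0$.

If (b) and (c) both occurred, then $x_c\le x^*\le x_b$. But $\xi_b<h<\xi_c$ gives $x_b<x_c$.

Finally, a point of (d$^*$) satisfies
\[
\xi^*=\sigma-u+y-x\ge\sigma-k+\psi(\xi^*)-\varphi(\xi^*).
\]
Thus $\Gamma(\xi^*)\ge\sigma-k$, so $\xi_c\le\xi^*$, which excludes (c). \hfill$\square$

\section{Proofs of Corollaries~\ref{c:ext} and~\ref{c:unif}}

\begin{proof}[Proof of Corollary~\ref{c:ext}]
In part~1, $\xi_b=0$ and $\xi^*>1$. Thus $V_S(0)=0<\gamma\le V_E(0)$, so $x^*<0$.

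For part~2, it suffices by compactness to verify (c) eventually along any sequence with $T\to\infty$ and $\sigma\to\sigma_0\in[0,1]$. Along it, $u_p,a_p\to0$, and the equation for $h$ forces $h\to0$. Hence $\xi^*\to0$, while $\xi_c\to\xi_0=\Xi(\sigma_0)\in(0,1)$. Eventually $\xi_c>\xi^*$ and $y_c>0$, so $L_0(y_c)=0$.

With $r=\varphi(\xi_0)-\sigma_0$, we have $V_E(x_c)\to r$ and $V_S(x_c)\to(r+\xi_0)\bar F(\xi_0)$. The second limit is larger, because $(r+\xi)\bar F(\xi)$ is strictly increasing on $[0,\xi_0]$. So eventually $x_c<x^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:unif}]
Here $\varphi(\xi)=\xi$, $\psi(\xi)=1-\xi$, $\Gamma(\xi)=3\xi-1$ and $h=(1-\rho)w$, where $w=\min\{1,u_p\}=F(\xi^*)$. If $0<\xi_b<h$, the maximum defining $L_S(y_b)$ is attained at $\xi^*$ and equals $(2\xi_b-h)w$. The inequality $\xi_b^2\ge L_S(y_b)$ then reads $(w-\xi_b)^2\ge\rho w^2$, that is, $\xi_b\le(1-\sqrt\rho)w$. This bound is smaller than $h$.

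Let $u_p\ge1$. Then $\xi^*\ge1$, so (c) and (d$^*$) are impossible, $V_S=0$, and $x^*<0$. If $\xi_b>0$, then $y_b=2\xi_b+u_p-\sigma>0$, so $L_0(y_b)=0$. This proves the claim for $u_p\ge1$.

Let $u_p<1$. Then $y_e=-a(1-u_p)/\min\{u_p,1-u\}$. If $u_p\le1/2$, this is at most $-a$, so $L_0\equiv0$. The statements about (a) and (b) follow.

For (c), suppose that $\xi_c>u_p$. If $u_p>1/2$, then $\xi_c>1/2$, so $k<1/2$ and
\[
y_c\ge1-\xi_c-k=(2-\sigma-2k)/3>0.
\]
Thus $L_0(y_c)=0$ for every $u_p<1$. Also $V_S(x_c)=(1-\xi_c)^2$, and
\[
(x_c-\sigma+K+t)(1-t)-a_f-(1-\xi_c)^2=u_f-\rho Kt-(\xi_c-t)^2 .
\]
This turns $x_c\le x^*$ into the stated condition.

The ratio $t(u-t)/(u_p-t)$ is largest at $t=(1-\sqrt\rho)u_p$, which gives $x_1$. Suppose that a point of (d$^*$) has $y=0$. Then $a\ge1-u_p$. By \eqref{e:jump}, $P$ is continuous at this point, so optimality against lower fees gives $a_p\le\psi(h)=1-u$. Subtracting gives $a_f\le u_f$, and hence $u\ge a\ge1-u_p$. But then $x=\sigma-u-u_p<0$, a contradiction.

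Candidate (d) of \cite{LSK} has $y=0$ and $d=h$ with both ISPs active, so it never occurs. Candidate (e) has $z=0$, which Theorem~\ref{t:pure} excludes.
\end{proof}

\section{Proof of Theorem~\ref{t:mixed}}\label{ap:mixed}
We use the following theorem of Simon and Zame \cite{SZ}. Suppose that finitely many players have compact metric action spaces. Let $Q$ be a bounded, upper hemicontinuous correspondence from action profiles to payoff vectors, with nonempty, compact, convex values. Then $Q$ has a Borel selection $g$ such that the game with payoffs $g$ has a mixed Nash equilibrium.

\textbf{Step 1: Restriction to a rectangle.} Fix $0<\epsilon<\min\{a,\gamma\}$. Choose $X\ge\max\{\sigma,\varphi(h/2)\}$ so large that $Y=X+h/2+u_p-\sigma$ is at least $\psi(h/2)$. Let $B=[0,X]\times[-a+\epsilon,Y]$. We claim that an equilibrium of the game on $B$ is an equilibrium of the full game.

By Lemma~\ref{l:red}-3, margins $y<-a+\epsilon$ earn less than the margin that secures $\gamma$.

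If $x\le X$ and $y\ge Y$, then $d\ge h/2$ and $y\ge\psi(h/2)$. NoN's payoff is then nonincreasing in $y$ within E and within S, and it jumps down between them. So $Y$ is at least as good as any higher margin.

Now let $x\ge X$ and $y\le Y$. If $y<0$, N has no subscribers, since $\sigma+y-x<0$. If $y\ge0$, the regime is E, with $d\le h/2$ and $x\ge\varphi(h/2)$. In both cases N's payoff is nonincreasing in $x$. The claim follows.

\textbf{Step 2: An auxiliary equilibrium.} Cover $B$ by the closed sets
\[
C_E=\{d\le h,\ \Delta\ge0\},\qquad C_0=\{d\le h,\ \Delta\le0\},\qquad C_S=\{d\ge h\}.
\]
Let $Q(x,y)$ be the convex hull of the vectors $\pi^j(x,y)$ with $(x,y)\in C_j$. Each $\pi^j$ is continuous, so the quoted theorem applies. It gives a selection $g$ and equilibrium distributions $H$ of $x$ and $G$ of $y$, with payoffs $v_N$ and $v_{NoN}$.

We have $g=\pi$ unless $d\in\{e(y),h\}$, and $g_{NoN}=\pi_{NoN}$ unless $d=h$. Let $\hat\pi$ be the largest payoff of NoN in $Q$, and let $Z=\{d=h,\ y>0\}$. By \eqref{e:jump} and $\pi^S_{NoN}\ge\pi^0_{NoN}$, we have $\hat\pi=\pi_{NoN}$ outside $Z$. On $Z$, only regime E attains $\hat\pi$.

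\textbf{Step 3: Bounds on deviations.} We claim that
\begin{equation}\label{e:dev}
\pi_N(x,G)\le v_N\quad\text{and}\quad\hat\pi(H,y)\le v_{NoN}\qquad\text{for all }(x,y)\in B .
\end{equation}
Each of the equations $d=e(y)$ and $d=h$ expresses $x$ as a Borel function of $y$. So, for all but countably many $x$, both have $G$-probability zero, and $\pi_N(x,G)=g_N(x,G)\le v_N$. By Lemma~\ref{l:red}-1, $\pi_N$ is left-continuous in $x$. Bounded convergence extends the inequality to all $x>0$. At $x=0$, both $\pi_N$ and $g_N$ vanish.

Similarly, $\pi_{NoN}(H,y)\le v_{NoN}$ for all but countably many $y$. For every $x$, the value $\hat\pi(x,y)$ is the limit of $\pi_{NoN}(x,y')$ as $y'\uparrow y$ if $y>0$, and as $y'\downarrow y$ if $y\le0$. Bounded convergence gives the second inequality.

\textbf{Step 4: Return to the prescribed rules.} Since $g_{NoN}\le\hat\pi$, inequality \eqref{e:dev} implies that $g_{NoN}=\hat\pi$ almost surely under $H\times G$.

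Wherever this equality holds, $g_N\le\pi_N$. Indeed, at $d=e(y)<h$, the actual regime is 0, which is best for N. At $d=h$, the actual regime is S. Only regime 0 could be better for N, and only if $\xi^*<1$. In that case $\pi^0_{NoN}<\pi^S_{NoN}\le\hat\pi$, so $g$ puts no weight on regime 0.

With \eqref{e:dev}, this gives $v_N\le\pi_N(H,G)\le v_N$. Thus $H$ is a best reply to $G$ in the actual game, and $g_N=\pi_N$ almost surely.

Almost surely on $Z$ we have $g=\pi^E$, and $\pi^E_N<\pi_N$ there if $x>0$. Hence $Z\cap\{x>0\}$ is null. If $Z\cap\{x=0\}$ had positive probability, then $H$ would have an atom at $0$, although a small positive margin would give N a positive payoff. So $Z$ is null.

It follows that $\pi_{NoN}(H,G)=\hat\pi(H,G)=v_{NoN}$. Since $\pi_{NoN}\le\hat\pi$, inequality \eqref{e:dev} shows that $G$ is a best reply to $H$. \hfill$\square$

\begin{remark}\label{r:tie}
If $\xi^*\ge1$, the order of the tie-breaking rules in \cite{LSK} selects E on $Z$, where Assumption~\ref{a:tie} selects S. The two conventions have the same pure and mixed SPNEs. To see this, fix the strategy of one ISP. Her rival's expected payoffs under the two conventions agree at all but countably many margins. Where they differ, the larger one is the limit of the payoffs at slightly lower margins. So the best-reply values agree. As in Step~4, $Z\cap\{x=0\}$ is null in any equilibrium. If the rest of $Z$ had positive probability, the ISP that loses the tie would earn less than her best-reply value. Thus $Z$ is null in every equilibrium of either convention.
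\end{remark}

\section{Proof of Theorem~\ref{t:loss}}
We have $\pi^B_N=\max_xxF(\sigma+y_B-x)$. If $y'<y_B$, any share that N obtains against $y'$ in the benchmark is available against $y_B$ at a higher margin. Hence $xF(\sigma+y'-x)<\pi_N^B$ for all $x\ge0$.

By Lemma~\ref{l:red}, N's actual share is at most $F(\sigma+y-u-x)$ if $y\ge0$, and at most $F(\sigma-x)$ if $y<0$. Therefore
\begin{equation}\label{e:low}
\pi_N(x,y)<\pi^B_N\qquad\text{whenever }y\le y_B .
\end{equation}

\textbf{Part 1.} In (a), N earns zero. In (d$^*$), inequality \eqref{e:low} applies. In (b) and (c), she earns the value of the strictly increasing function $\varphi F$ at $\xi_b$ or $\xi_c$, and both points are below $\xi_B$. In (c), NoN earns $\psi(\xi_c)\bar F(\xi_c)>\psi(\xi_B)\bar F(\xi_B)$.

\textbf{Part 2.} Suppose that $(H,G)$ is a mixed SPNE in which N earns at least $\pi^B_N$. By Lemma~\ref{l:red}-3, $y>-a$ almost surely. By \eqref{e:low}, the event $y>y_B$ has positive probability.

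Let $\bar x>0$ be the largest point in the support of $H$. It is a best reply, because $H$-almost every margin is one and $\pi_N(\cdot,G)$ is left-continuous. Let $\zeta(x,y)$ be the location of the indifferent EU in the actual regime. For $y\ge0$, it equals $d$ if $d<h$ and $d+u_f$ otherwise, so it is increasing in $d$.

\emph{Step 1: $\zeta(\bar x,y)<\xi_B$ for $G$-almost every $y\ge0$.} Let $y>y_B$ be a best reply of NoN, and suppose that $\zeta(\bar x,y)\ge\xi_B$. Then $\zeta=\zeta(x,y)\ge\xi_B$ for all $x\le\bar x$. Consider
\[
\frac{\pi_{NoN}(x,y-t)-\pi_{NoN}(x,y)}{t}\qquad\text{as }t\downarrow0 .
\]
This quotient is at least $-1$, because neither NoN's share nor $R$ decreases. If $d=h$, it tends to $+\infty$ by \eqref{e:jump}. If $d\ne h$ and $\zeta<1$, its limit is at least $f(\zeta)(y+a-\psi(\zeta))$, which is positive because $\psi(\zeta)\le y_B$. If $\zeta\ge1$, it is nonnegative.

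NoN's payoff is positive, so $\zeta<1$ with positive $H$-probability. By Fatou's lemma, a small reduction of $y$ is profitable, a contradiction. This proves the claim for almost every $y>y_B$. Since such $y$ exist, monotonicity gives it for $0\le y\le y_B$ as well.

\emph{Step 2: $\bar x>x_B$.} Otherwise Step~1 and \eqref{e:low} would give $\pi_N(\bar x,y)<\pi^B_N$ almost surely. It follows that, for $y<0$ too,
\[
\zeta(\bar x,y)\le\sigma+y-\bar x<\sigma-x_B<\xi_B .
\]

\emph{Step 3: For every $y>-a$, N's share is nonincreasing in $x$ on $[x_B,\infty)$.} Let $\mu$ be the median of $F$, and let $m=F(\xi_B)$. We first show that $\sigma-x_B=\xi_B-y_B\le\mu$. This is clear if $m\le1/2$. Otherwise,
\[
\frac{\xi_B-\mu}{x_B}\le\int_\mu^{\xi_B}\frac{d\xi}{\varphi(\xi)}=\ln(2m)\le2m-1\le\frac{1-m}{m}=\frac{y_B}{x_B},
\]
where the last inequality is the hypothesis $2m^2\le1$.

By Lemma~\ref{l:red}-1, N's share can fall as $d$ increases only at $d=h$, and only if $-a<y<y_e$. In that case $y_e>-a$, so
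\[
\bar F(h+u_p)\le\bar F(\xi^*)<F(h+u_p).
\]
Thus $h+u_p>\mu$. But $y<0$ and $x\ge x_B$ give $d+u_p=\sigma+y-x<\mu$. Hence $d<h$ throughout this range, which proves the claim.

\emph{Step 4: N gains by lowering $\bar x$.} By Steps~2 and~3, the quotient $(\pi_N(\bar x-t,y)-\pi_N(\bar x,y))/t$ is at least $-1$ for $0<t<\bar x-x_B$. Almost surely, $\zeta=\zeta(\bar x,y)<\xi_B$. If $\zeta\le0$, the quotient is nonnegative. If $\zeta>0$, the regime is unchanged for small $t$, and the quotient tends to $f(\zeta)(\bar x-\varphi(\zeta))>0$.

The event $\zeta>0$ has positive probability because N's payoff is positive. Fatou's lemma now contradicts the optimality of $\bar x$. \hfill$\square$

\section{Proof of Proposition~\ref{p:res}}
The restriction changes payoffs only where $d\ge\max\{h,1-u_f\}$. There, the regime becomes E if $\pi^E_{NoN}>0$, and all EUs join N otherwise. Lemma~\ref{l:red}-3 remains valid, with $P=\pi^E_{NoN}$ on this set. In particular, every SPNE has $\pi_{NoN}>0$ and $y>-a$.

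\textbf{Case 1: $\xi^*<1$.} Here $h<1-u_f$. Fix $y>-a$. From any margin with $d\ge1-u_f$, N can raise her fee until $d$ is just below $1-u_f$, and obtain a share arbitrarily close to $1$. Hence her best-reply value is the same in both games. For the same reason, no SPNE has $d\ge1-u_f$, since NoN must have subscribers. The only new deviations are those of NoN to $d\in[1-u_f,1]$, and they give the stated inequality.

\textbf{Case 2: $\xi^*\ge1$.} Now $P=\pi^E_{NoN}$ for all $d$. For $y>-a$, the function $\Delta(\cdot,y)$ has a single zero in $(0,1)$, is positive before it, and is negative after it. For $y<0$, this follows from the proof of Lemma~\ref{l:red} and from $\Delta=-a_f$ on $[1,\infty)$. For $y\ge0$, $\Delta$ is positive for $d<h$ and equals $(y+a_p)\bar F(d)-a_f$ for $d\ge h$. So the regime is E before this zero and 0 from it onward.

The local arguments in Cases~1 and~2 of Appendix~\ref{ap:pure} leave only $(0,u_p-\sigma)$ if $\xi_b=0$, and only $(x_b,y_b)$ if $\xi_b>0$. At that pair, NoN maximizes $P$ globally by Lemma~\ref{l:lc}-2, so she plays a best reply and $y>-a$. At the first pair, N cannot obtain subscribers. At the second, she maximizes $\pi^E_N$, and her deviations to regime 0 give the stated inequality. \hfill$\square$

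\end{document}
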